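# Two-sample and ANOVA tests for sparse interventions when the causal order is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment that acts on a few variables of a recursive linear system also moves the variables downstream of them. The mean difference is then sparse in the basis of a Cholesky factor, and the right factor depends on a causal order that the covariance does not reveal. We determine what this costs in testing for rare and weak effects. The data are Gaussian with a common, well-conditioned covariance, $n\gg\log^2p$, and the targets are drawn independently with small but otherwise arbitrary probabilities.

Let $\varrho(\beta)$ be the detection boundary for a known order, and let $v$ bound the variance inflation factors. Thresholding the sum of the marginal and the precision-transformed statistics attains $(1+\sqrt v)\varrho(\beta)/2$ under every order, provided the precision matrix can be estimated consistently in operator norm. For unknown covariances made of independent modules of at most $d$ variables, the minimax boundary is exactly $\varrho(\beta)$, $(1+\sqrt v)\varrho(\beta)/2$ or $v\varrho(\beta)$, according as $d\ll\log p$, $\log p\ll d\ll n/\log p$ or $d\gg n$. For every precision matrix with $p^{o(1)}$ nonzero entries per row, the boundary is given by a convex program. These boundaries also hold for ANOVA with a fixed number of groups.

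*Key words and phrases.* ANOVA, Cholesky factor, data transformation, detection boundary, shift intervention, thresholding.

## 1. Introduction

Dependence among high dimensional measurements often arises because some variables regulate others. A treatment may act directly on only a few genes, but its effect travels through the same regulations that make the genes correlated. The shape of the signal and the dependence of the noise are then tied together.

Let $X_{i1},\dots,X_{in_i}$ be IID $N_p(\mu_i,\Sigma)$ for $i=1,2$, and write $\Sigma=(\sigma_{kl})$ and $\Omega=\Sigma^{-1}=(\omega_{kl})$. We test

$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

For sparse signals in independent noise, Ingster (1997) and Donoho and Jin (2004) established the optimal detection boundary. Hall and Jin (2010) showed that a transformation by $\Omega$ strengthens a sparse mean under dependence, and Cai, Liu and Xia (2014) used it in a maximum-type test. Chen, Li and Zhong (2019) (CLZ) combined it with multi-level thresholding for two-sample and ANOVA problems. CLZ estimate $\Omega$ through the recursive regressions of a Cholesky decomposition, and they point out that genomic variables have no natural order.

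The benefit of transforming by $\Omega$ rests on $\mu_1-\mu_2$ itself being sparse. Suppose instead that the recursive regressions describe how the data are generated, and that the treatment shifts a few of their intercepts. Whitening by the Cholesky factor is then optimal. However, each of the $p!$ orders has its own factor, and all of them reproduce $\Sigma$ exactly. Unlike the error in estimating $\Omega$, this uncertainty is not reduced by any amount of untreated data.

We find the price of the unknown order, with exact constants. Either of the two usual statistics, with or without transformation, can lose a factor $v=\max_k\sigma_{kk}\omega_{kk}$ in signal strength. Their sum loses at most $(1+\sqrt v)/2$ (Theorem 1). We characterize the detection boundary of every sparse precision matrix (Theorem 2), and show that the order costs nothing on the bandable class of CLZ (Theorem 3). For modular covariances the minimax price takes the three values $1$, $(1+\sqrt v)/2$ and $v$ (Theorem 4). The middle value cannot be improved even if $\Sigma$ is known.

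Propagation of mean effects through a known network is used in gene-set testing by Shojaie and Michailidis (2009). Shift interventions are studied for causal learning by Rothenhäusler et al. (2015) and Zhang, Squires and Uhler (2021), and Varici et al. (2021) estimate intervention targets from changes in the precision matrix. The closest model is that of Li et al. (2024), who identify the single target of a large mean shift through permuted Cholesky decompositions. Ghosh, Dobriban and Sarkar (2026) combine marginal and precision-adjusted evidence in a global test of a Gaussian mean. We know of no earlier detection boundary for rare and weak interventions under an unknown order.

Section 2 sets out the model. Section 3 introduces the transformation and the test, and Section 4 gives the detection boundaries. Section 5 treats ANOVA and Section 6 discusses what remains open. Proofs are in the Appendix.

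## 2. Sparse interventions and the Oracle test

Fix an order $\pi$ of $\{1,\dots,p\}$, and let $S_k$ be the set of variables preceding $k$. Regressing each variable on its predecessors gives $X=\mu+L_\pi\varepsilon$. Here $\varepsilon\sim N(0,I_p)$ holds the standardized residuals, $L_\pi$ is triangular in the order $\pi$, and $L_\pi L_\pi^T=\Sigma$. An intervention on variable $k$ shifts the mean of $\varepsilon_k$. With $n=n_1n_2/(n_1+n_2)$, the alternative is

$$\sqrt n(\mu_1-\mu_2)=L_\pi\theta \tag{2.1}$$

for a sparse $\theta$.

If $k$ comes last, then $L_\pi e_k=e_k/\sqrt{\omega_{kk}}$, which is a signal of the kind considered by CLZ. If $k$ comes first, then $\Omega L_\pi e_k=e_k/\sqrt{\sigma_{kk}}$, so it is the discriminant direction that is sparse. Model (2.1) covers both cases and all positions in between.

For $k\notin S$, project $\Sigma^{1/2}e_k$ off the span of $\{\Sigma^{1/2}e_j:j\in S\}$. Let $\sigma_{k|S}$ be the length of the result and $q_{k|S}$ its direction, and put

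$$\mathcal Q_k=\{q_{k|S}:S\subseteq\{1,\dots,p\}\setminus\{k\}\}.$$

The Gram–Schmidt process gives $L_\pi=\Sigma^{1/2}Q_\pi$, where $Q_\pi$ is the orthogonal matrix with columns $q_{k|S_k}$. Hence $z=\sqrt n(\bar X_1-\bar X_2)$ satisfies

$$\Sigma^{-1/2}z\sim N(Q_\pi\theta,I_p). \tag{2.2}$$

Fix $\beta\in(1/2,1)$, $r>0$ and $\zeta\in(0,1-\beta]$. Write $s=p^{1-\beta}$ and $a=\sqrt{2r\log p}$. The following conditions hold throughout.

(C1): As $p\to\infty$, $n_1\asymp n_2$ and $n/\log^2p\to\infty$.

(C2): The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$ for a constant $C_0\ge3$.

(C3): Under $H_1$, $\theta_k=B_kt_k$, where $t_k\in\{-a,a\}$ and the $B_k$ are independent Bernoulli$(\epsilon_k)$ variables with $\sum_k\epsilon_k=s$ and $\max_k\epsilon_k\le p^{-\zeta}$. The order $\pi$, the $t_k$ and the $\epsilon_k$ are nonrandom, arbitrary and unknown.

Condition (C3) includes uniformly scattered targets, $\epsilon_k=p^{-\beta}$. It also lets the treatment favor an unknown part of the system. None of the boundaries below depends on $\zeta$.

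The risk of a test over a class of covariances is its largest type I error plus its largest type II error. The maxima run over the class, the weighted grand mean and the unknowns in (C3). The problem is *detectable* if some tests have risk tending to 0, and *undetectable* if the minimal risk tends to 1. It has *boundary* $r^*$ if it is detectable for $r>r^*$ and undetectable for $r<r^*$.

An Oracle who knows $\Sigma$ and $\pi$ observes $L_\pi^{-1}z\sim N(\theta,I_p)$. By Ingster (1997) and Donoho and Jin (2004), the Oracle's boundary for uniformly scattered targets is

$$\varrho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

In particular, our problem is undetectable for every $\Sigma$ when $r<\varrho(\beta)$.

## 3. Thresholding and data transformation

Let $V_k=\sigma_{kk}\omega_{kk}\ge1$ be the variance inflation factor of variable $k$. The vectors $\Omega^{1/2}e_k$ are dual to the vectors $\Sigma^{1/2}e_j$. Therefore

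$$e_k^T\Sigma^{1/2}q_{k|S}=\sigma_{k|S},\qquad e_k^T\Omega^{1/2}q_{k|S}=1/\sigma_{k|S}. \tag{3.1}$$

A unit intervention on $k$ thus moves the marginal statistic $z_k/\sqrt{\sigma_{kk}}$ by $\sigma_{k|S}/\sqrt{\sigma_{kk}}$. It moves the transformed statistic $(\Omega z)_k/\sqrt{\omega_{kk}}$ by $1/(\sigma_{k|S}\sqrt{\omega_{kk}})$. As $\sigma_{k|S}^2$ ranges from $1/\omega_{kk}$ to $\sigma_{kk}$, each squared shift can fall to $1/V_k$.

The product of the two shifts, however, equals $V_k^{-1/2}$ under every order. This suggests the *bisector*

$$h_k=\frac{e_k/\sqrt{\sigma_{kk}}+\Omega e_k/\sqrt{\omega_{kk}}}{(2+2V_k^{-1/2})^{1/2}}. \tag{3.2}$$

It has $h_k^T\Sigma h_k=1$. By (3.1) and the inequality of arithmetic and geometric means,

$$(h_k^TL_\pi e_k)^2\ge\frac{4V_k^{-1/2}}{2+2V_k^{-1/2}}=\frac2{1+\sqrt{V_k}}\qquad\text{for every }\pi. \tag{3.3}$$

To turn (3.3) into a test, we select coordinates on most of the data and confirm on the rest, following the sample splitting of Cox (1975) and Wasserman and Roeder (2009). Split sample $i$ into three parts, the last two of size $\lceil n_i/\log p\rceil$. The three standardized mean differences are independent, with

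$$z^{(l)}\sim N(c_lL_\pi\theta,\Sigma),\qquad c_1\to1,\qquad c_2^2=c_3^2\sim1/\log p.$$

The pooled sample covariance $\tilde\Sigma$ of the first part is independent of all three.

A *screen* consists of matrices $H_1,\dots,H_J$ with $p$ columns and sets $A_1,\dots,A_J$, all of which may depend on $\tilde\Sigma$. It selects $\hat{\mathcal J}=\{j:H_jz^{(1)}\in A_j\}$ and rejects $H_0$ if

$$z^{(2)T}Uz^{(3)}>(\log p)^2\|U\|_F,\qquad U=\sum_{j\in\hat{\mathcal J}}H_j^TH_j. \tag{3.4}$$

As in Chen and Qin (2010), the cross product has null mean zero. By Chebyshev's inequality, a screen has type I error at most $C_0^2(\log p)^{-4}$. Every test in this paper rejects when one of $O(\log^2p)$ screens does, so its type I error tends to 0 uniformly under (C2).

Given vectors $h_1,\dots,h_J$, the *multi-level thresholding test* uses the screens

$$H_j=h_j^T,\qquad A_j=\{x:x^2>\lambda\},\qquad\lambda=1,\dots,\lceil2\log p\rceil.$$

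The *bisector test* takes the vectors (3.2) computed from an estimator $\hat\Omega$ and its inverse. We require the following of the covariance class.

(C4): There is an estimator $\hat\Omega$, based on $\tilde\Sigma$, such that $\|\hat\Omega-\Omega\|\to0$ in probability in operator norm, uniformly over the class.

This holds trivially for a known $\Sigma$, however dense. No rate of convergence is needed.

**THEOREM 1.** *Assume* (C1)–(C4) *and $\max_kV_k\le v$ over the class. The risk of the bisector test tends to 0 whenever*

$$r>\frac{1+\sqrt v}{2}\,\varrho(\beta).$$

The test does not use $\beta$, $r$, $v$ or $\pi$. For $v=9$, either usual statistic can lose a factor 9 in signal strength, and the better of the two can lose a factor 3. The bisector loses at most a factor 2.

## 4. Detection boundaries

We begin with individual covariance matrices. The *degree* of $\Omega$ is the largest number of nonzero off-diagonal entries in a row. With $\xi\sim N(0,I_p)$, define

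$$\mathcal D_r(\Sigma)=\max\Big\{\min_k\min_{q\in\pm\mathcal Q_k}Eg_k(\xi+aq):\ 0\le g_k\le1,\ \sum_{k=1}^pEg_k(\xi)^2\le1\Big\}. \tag{4.1}$$

This is a convex program in the functions $g_1,\dots,g_p$. It involves only one intervention at a time. Constant functions show that $\mathcal D_r(\Sigma)\ge p^{-1/2}$.

**THEOREM 2.** *Assume* (C1)–(C3), *let $\Omega$ have degree at most $d=p^{o(1)}$, and fix $\eta>0$.*

(a) *If $s\mathcal D_r(\Sigma)\le p^{-\eta}$, the problem is undetectable even when $\Sigma$ is known.*

(b) *If $s\mathcal D_r(\Sigma)\ge p^\eta$, it is detectable when $\Sigma$ is known. If also $n\ge p^{\theta_0}$ for some $\theta_0>0$, then one test, depending only on $r$, $d$ and $C_0$, has vanishing risk over all such $\Sigma$.*

Thus $1/\mathcal D_r(\Sigma)$ is, up to a factor $p^{o(1)}$, the number of interventions that can go unnoticed. In the regime $p=n^{1/\theta_0}$ of CLZ, estimating a precision matrix of this degree leaves the boundary unchanged.

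Whether the order matters depends on the size of the sets $\mathcal Q_k$. Let $\mathcal N_k(\gamma)$ be the least number of Euclidean balls of radius $\gamma$ that cover $\mathcal Q_k$.

**THEOREM 3.** *Assume* (C1)–(C3).

(a) *Suppose* (C4) *holds with an estimator of degree $p^{o(1)}$. Suppose also that $\max_k\log\mathcal N_k(\gamma)=o(\log p)$, uniformly over the class, for each $\gamma>0$. Then the boundary is $\varrho(\beta)$. This applies to the class of all $\Sigma$ that satisfy $|\sigma_{kl}|\le C(1+|k-l|)^{-b_0}$ after some unknown relabeling, for fixed $C$ and $b_0>1$.*

(b) *Suppose $\Omega$ has degree $p^{o(1)}$ and, for some $\gamma,c>0$, at least $p^{1-o(1)}$ variables have $\mathcal N_k(\gamma)\ge p^c$. Then there is a $\delta>0$ such that the problem is undetectable for $r<\varrho(\beta)+\delta$, even when $\Sigma$ is known.*

Part (a) covers the bandable class of CLZ. The labeling that makes $\Sigma$ bandable need not be related to the causal order.

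We now state the main result. Fix $v>1$ and $C_0\ge3v$. For $d\le p$, let $\mathcal M(d,v)$ consist of the matrices in (C2) that have $\max_kV_k\le v$ and split into independent modules of at most $d$ variables. The modules are unknown.

**THEOREM 4.** *Under* (C1)–(C3), *the boundary over $\mathcal M(d,v)$ is*

$$r^*=\begin{cases}\varrho(\beta),&d/\log p\to0,\\[2pt]\dfrac{1+\sqrt v}2\,\varrho(\beta),&d/\log p\to\infty\ \text{ and }\ d\log p/n\to0,\\[6pt]v\,\varrho(\beta),&d/n\to\infty.\end{cases}$$

*In the second case, the lower bound holds for a single known matrix in the class.*

Each case has its own optimal procedure. In the first, one can afford to try all sets of predecessors. In the second there are too many of them, and the bisector is optimal. In the third the dependence cannot be learned, and one should not transform at all. The first jump is therefore due to the unknown order, and the second to the unknown covariance.

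If $\Sigma$ has condition number $\kappa$, Kantorovich's inequality gives $V_k\le(\kappa+1)^2/(4\kappa)$. The price in Theorem 1 is then at most $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. The matrix used for the second case of Theorem 4 attains equality, so this constant is sharp too.

The lower bounds in the last two cases use unequal $\epsilon_k$. A price remains when the targets are uniform, as they are in CLZ.

**PROPOSITION 1.** *Assume* (C1). *For each $\beta\in(1/2,1)$, there are $r>\varrho(\beta)$ and known matrices $\Sigma$ satisfying* (C2), *with $\Omega$ of degree $O(\log^2p)$, for which the problem is undetectable even if* (C3) *is restricted to $\epsilon_k=p^{-\beta}$ and $t_k=a$ for all $k$.*

## 5. Extension to ANOVA tests

Consider a fixed number $m$ of populations $N_p(\mu_i,\Sigma)$, with all sample sizes $n_i$ of order $n$, and the hypothesis $\mu_1=\dots=\mu_m$. Under the alternative, $\mu_i=\mu+L_\pi\eta_i$ with $\sum_in_i\eta_i=0$ and

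$$(\sqrt{n_1}\eta_{1k},\dots,\sqrt{n_m}\eta_{mk})^T=aB_k\mathbf u_k.$$

The $B_k$ are as in (C3). The $\mathbf u_k$ are arbitrary unknown unit vectors orthogonal to $(\sqrt{n_1},\dots,\sqrt{n_m})^T$, so each target has its own pattern across the groups. For $m=2$ this is model (2.1).

For each such unit vector $\mathbf u$, the contrast $\sum_iu_i\sqrt{n_i}\bar X_i$ has covariance $\Sigma$ and can take the place of $z$. We apply the two-sample tests along a net of at most $\log p$ vectors $\mathbf u$ whose mesh tends to zero.

**THEOREM 5.** *Theorems 1–4 hold for this ANOVA problem, under the same conditions and with the same boundaries.*

## 6. Discussion

When effects propagate, transforming by the precision matrix helps for targets late in the order and hurts for targets early in it. Identity (3.1) shows that these changes are reciprocal. One fixed transformation can therefore protect against all $p!$ orders, and Theorem 4 shows that no test offers better protection in general.

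Several questions remain open. We have not determined the boundary over $\mathcal M(d,v)$ when $d\asymp\log p$, or when $d$ lies between $n/\log p$ and $n$. Proposition 1 does not give the worst-case constant for uniform targets. Targets placed adversarially can cancel one another and are outside (C3).

The analysis is Gaussian. With independent non-Gaussian innovations the order is identifiable (Shimizu et al. (2006)), and the question becomes how quickly it can be learned. Finally, the bisector test is simple to compute from $\hat\Omega$, but the test in Theorem 2 and some estimators in the proofs use exhaustive search.

## APPENDIX: TECHNICAL DETAILS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for constants. We argue along arbitrary sequences of parameters, which gives uniformity. In the upper bounds we condition on $\tilde\Sigma$, and only the power needs proof.

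### A.1. Four lemmas

Let $\psi(x)=\min(x,x^2)$ for $x\ge0$. The first lemma collects standard facts. For the role of the Hellinger distance in sparse mixtures, see Cai and Wu (2014).

**LEMMA 1.** (i) *If $0\le g\le1$ and $|w|\le\delta\sqrt{\log p}$ with $\delta\le1$, then $Eg(\xi+w)\le p^{4\delta}Eg(\xi)+p^{-4}$.*

(ii) *If $P_j$ are orthogonal projections, then $\operatorname{Var}\sum_jf_j(P_j\xi)\le\|\sum_jP_j\|\sum_j\operatorname{Var}f_j(P_j\xi)$.*

(iii) *Let $Y_i\ge0$ be independent under $P$. Then $\psi(EY_i)\le2E\psi(Y_i)$. If $EY_i\le1$ and $\sum_iE\psi(Y_i)\to0$, the law with density $\prod_i(1-EY_i+Y_i)$ relative to $P$ approaches $P$ in total variation.*

*Proof.* (i) Under $N(w,I_p)$, the log likelihood ratio against $N(0,I_p)$ is $N(|w|^2/2,|w|^2)$. It exceeds $4\delta\log p$ with probability at most $p^{-4}$.

(ii) On the $l$th Wiener chaos, $l\ge1$, the operator $E_j=E(\cdot\mid P_j\xi)$ acts as $P_j^{\otimes l}\preceq P_j\otimes I$. Hence $\sum_jE_j\preceq\|\sum_jP_j\|I$ on centered functions. For centered $f_j$ with sum $f$,

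$$Ef^2=\sum_jE(f_jE_jf)\le\Big(\sum_jEf_j^2\Big)^{1/2}\Big(\Big\|\sum_jP_j\Big\|Ef^2\Big)^{1/2}.$$

(iii) The convex function $x^2/(1+x)$ lies between $\psi/2$ and $\psi$, which gives the first claim. Also $(\sqrt{1+x}-1)^2\le\psi(|x|)$ for $x\ge-1$, and $|Y_i-EY_i|\le\max(Y_i,EY_i)$. The squared Hellinger distance is therefore at most $3\sum_iE\psi(Y_i)$. ∎

The next lemma gives the power of a screen. Put $G_j=H_j\Sigma^{1/2}$ and $N_0=1+\sum_jP(G_j\xi\in A_j)$, and let $q_k$ be the columns of $Q_\pi$. For use in ANOVA, we allow any $|t_k|\le a$ in (C3).

**LEMMA 2.** *Let $J\le p^2$ and $I/2\preceq G_jG_j^T\preceq2I$. Let $\Lambda=p^{o(1)}$ bound both $\|\sum_jG_j^TG_j\|$ and the number of rows of each $G_j$. Suppose there are a set $K$ with $\sum_{k\in K}\epsilon_k\ge sp^{-o(1)}$, distinct indices $j(k)$ and vectors $w_k$ such that, uniformly on $K$,*

$$|w_k-t_kq_k|=o(a),\qquad|G_{j(k)}w_k|\ge a/C,\qquad P\{G_{j(k)}(\xi+w_k)\in A_{j(k)}\}\ge u.$$

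*If $su\ge p^\eta\sqrt{N_0}$ for a fixed $\eta>0$, the screen rejects with probability tending to 1.*

*Proof.* Let $\Delta=Q_\pi\theta$ and $\bar\epsilon=p^{-\zeta}$. The interference at $k$ is $I_k=G_{j(k)}\sum_{l\ne k}B_lt_lq_l$, which is independent of $B_k$. Splitting it into mean and variance gives

$$E|I_k|^2\le2|G_{j(k)}E\Delta|^2+4a^2\bar\epsilon^2+2\Lambda a^2\bar\epsilon.$$

Since $|E\Delta|^2\le a^2\bar\epsilon s$, we obtain $\sum_{k\in K}\epsilon_kE|I_k|^2\le8\Lambda a^2\bar\epsilon s=sp^{-\zeta+o(1)}$. The number of targets in $K$ is concentrated about its mean. By Markov's inequality, with probability tending to 1,

$$K_1=\{k\in K:B_k=1,\ |I_k|\le1\}$$

has at least $sp^{-o(1)}$ elements. Condition on such values of the $B_k$.

Call $j$ *loud* if $|G_j\Delta|\ge1$, and *quiet* otherwise. Let $P_j$ project onto the row space of $G_j$, so that $P_j\preceq2G_j^TG_j$. Selection of $j$ depends only on $P_j\Sigma^{-1/2}z^{(1)}$. By Lemma 1(i) and Markov's inequality, at most $p^{o(1)}N_0$ quiet indices are selected, with probability tending to 1.

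For $k\in K_1$ we have $|G_{j(k)}(c_1\Delta-w_k)|=o(a)$. So $j(k)$ is loud. As $u\ge1/p$, Lemma 1(i) shows that it is selected with probability at least $up^{-o(1)}$. The number of these selections has mean at least $p^{\eta-o(1)}\sqrt{N_0}$. By Lemma 1(ii), its variance is at most $2\Lambda$ times its mean.

Thus, with probability tending to 1, the number $M$ of selected loud indices satisfies

$$M\ge p^{\eta-o(1)}\sqrt{N_0},\qquad|\hat{\mathcal J}|\le M+p^{o(1)}N_0.$$

It follows that $M\ge p^{\eta/3}|\hat{\mathcal J}|^{1/2}$.

Finally, condition on $z^{(1)}$ and put $W=\Sigma^{1/2}U\Sigma^{1/2}$. Then $\|W\|\le\Lambda$ and $\|W\|_F^2\le2\Lambda^2|\hat{\mathcal J}|$. The statistic in (3.4) has mean $T=c_2^2\Delta^TW\Delta\ge c_2^2M$, and its variance is

$$\|W\|_F^2+2c_2^2\Delta^TW^2\Delta\le2\Lambda^2|\hat{\mathcal J}|+2\Lambda T=o(T^2).$$

The critical value is at most $p^{o(1)}|\hat{\mathcal J}|^{1/2}=o(T)$. ∎

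**LEMMA 3.** *Let $J\le p^{1+o(1)}$, $\max_j|h_j^T\Sigma h_j-1|\to0$ and $\|\sum_jh_jh_j^T\|\le p^{o(1)}$. Suppose there are distinct $j(k)$ with $\min_k(h_{j(k)}^TL_\pi e_k)^2\ge e_*-o(1)$. If $re_*>\varrho(\beta)$, the power of the multi-level thresholding test tends to 1.*

*Proof.* Put $x=re_*$ and $c=\min(4x,1)$. Apply Lemma 2 to the screen with $\lambda=\lceil2c\log p\rceil$, taking $w_k=t_kq_k$. Normal tail bounds give $N_0\le p^{1-c+o(1)}$ and $u=p^{-(\sqrt c-\sqrt x)_+^2-o(1)}$. It suffices that

$$1-\beta-(\sqrt c-\sqrt x)_+^2>(1-c)/2.$$

For $x\le1/4$ this reads $x>\beta-1/2$. For $x>1/4$ it reads $(1-\sqrt x)_+^2<1-\beta$. In both cases it follows from $x>\varrho(\beta)$. ∎

The orthogonal complement of $\{\Sigma^{1/2}e_j:j\in S\}$ is spanned by $\{\Omega^{1/2}e_j:j\in F\}$, where $F=S^c$. Projecting $\Sigma^{1/2}e_k$ onto it gives

$$q_{k|S}=\Omega^{1/2}x/\sqrt{x_k},\qquad x=(\Omega_{FF})^{-1}e_k, \tag{A.1}$$

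with $x$ extended by zeros. On matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, the map $\Omega\mapsto q_{k|S}$ is therefore Lipschitz in operator norm, uniformly in $p$, $k$ and $S$.

Let $\mathcal B_k$ be the ball of radius $R$ about $k$ in the graph of nonzero entries of $\Omega$. Define

$$\mathcal Q_k^R=\{q_{k|S}:S^c\subseteq\mathcal B_k\},\qquad\mathcal V_k=\operatorname{span}\{\Omega^{1/2}e_j:j\in\mathcal B_k\}\supset\mathcal Q_k^R.$$

**LEMMA 4.** *Let $\Omega$ have degree at most $d$.*

(i) *Every point of $\mathcal Q_k$ is within $Ce^{-R/C}$ of $\mathcal Q_k^R$.*

(ii) *The variables can be split into at most $\chi=(d+1)^{2R+1}$ classes such that, within a class, the $\mathcal V_k$ are mutually orthogonal.*

(iii) *Any choice of one vector from $\mathcal Q_k^R$ for each $k$ in a class is realized by the corresponding columns of $Q_\pi$ for a single order $\pi$.*

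*Proof.* (i) We use polynomial approximation, as in Demko, Moss and Smith (1984). The series $x=C_0^{-1}\sum_{i\ge0}(I-\Omega_{FF}/C_0)^ie_k$ converges geometrically. Its terms with $i\le R$ are unchanged when $F$ is replaced by $F\cap\mathcal B_k$.

(ii) Color the variables greedily so that two of the same color are more than $2R+1$ apart. Their balls are then disjoint and joined by no edge.

(iii) Let the chosen vectors correspond to sets $F_k\subseteq\mathcal B_k$. Put the variables outside $\bigcup F_k$ first, then the members of the class, then the rest. The variables not preceding $k$ consist of $F_k$ and a set with no edge to $F_k$. The latter does not affect (A.1). ∎

When $d=p^{o(1)}$, we let $R\to\infty$ so slowly that $\chi=p^{o(1)}$.

### A.2. Proof of Theorem 1

The matrix with rows (3.2) has bounded operator norm. By (C4), its estimate differs from it by $o_P(1)$ in that norm. In view of (3.3), Lemma 3 applies with $j(k)=k$ and $e_*=2/(1+\sqrt v)$. ∎

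### A.3. Proof of Theorem 2

By Lemma 1(i), moving every $\mathcal Q_k$ by $o(1)$ in Hausdorff distance changes the value of (4.1) by a factor $p^{o(1)}$. The additive error is negligible because the value is at least $p^{-1/2}$. In particular, the value $\mathcal D^R$ obtained from the sets $\mathcal Q_k^R$ equals $\mathcal D_r(\Sigma)p^{o(1)}$. Write

$$\ell_q(y)=\exp(aq^Ty-a^2|q|^2/2).$$

*Part* (a). The feasible set in (4.1) is convex and weakly compact in $L^2$. The minimax theorem gives a probability $\nu$ on the pairs $(k,q)$, $q\in\pm\mathcal Q_k^R$, such that $Y_k=\sum_q\nu(k,q)\ell_q(\xi)$ satisfies

$$\sum_kE\{g_k(\xi)Y_k\}\le\mathcal D^R\qquad\text{for all feasible }(g_k).$$

Put $s'=sp^{\eta/2}$ and $\Psi=\sum_kE\psi(s'Y_k)$. The choice $g_k=\min(1,s'Y_k)/\max(1,\sqrt\Psi)$ is feasible. It gives $\min(\Psi,\sqrt\Psi)\le s'\mathcal D^R\to0$, so $\Psi\to0$.

Let $\nu_k=EY_k$. By Lemma 1(iii), $\sum_k(s'\nu_k)^2\le2\Psi$ for large $p$. The terms $s'\nu_k$ that exceed $p^{-\zeta}$ therefore sum to at most $2\Psi p^\zeta=o(s)$. Discard them. The remaining terms sum to at least $s'/2$, so the remaining members $K$ of some class in Lemma 4 have

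$$\sum_{k\in K}s'\nu_k\ge s'/(2\chi)\ge s.$$

Choose $\tau\le s'$ so that $\epsilon_k=\tau\nu_k$ sums to $s$ over $K$, and set $\epsilon_k=0$ elsewhere. This satisfies (C3).

For each $k\in K$ with $\nu_k>0$, draw a signed direction independently from $\nu(k,\cdot)/\nu_k$. By Lemma 4(iii), this defines a prior on the order and the signs, independent of the $B_k$. Take the grand mean to be zero, so that (2.2) is sufficient. The likelihood ratio is $\prod_{k\in K}(1-\epsilon_k+\tau Y_k)$, and its factors are independent under $H_0$ by Lemma 4(ii). Lemma 1(iii) completes the proof.

*Part* (b). Suppose first that $\Sigma$ is known, and let $(g_k)$ attain $\mathcal D^R$. Let the rows of $E_k$ be an orthonormal basis of $\mathcal V_k$. Replacing $g_k$ by its conditional expectation, we may assume that $g_k(y)=\tilde g_k(E_ky)$. Use the screens

$$H_k=E_k\Omega^{1/2},\qquad A_k=\{\tilde g_k>\lambda\},\qquad\lambda=2^{-1},\dots,2^{-\lceil\log_2p\rceil}.$$

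Here $G_k=E_k$, we can take $\Lambda=\chi$, and $N_0\le2\lambda^{-2}$.

Let $w_k=t_kq_k'$, where $q_k'\in\mathcal Q_k^R$ is nearest to $q_k$. We have $Eg_k(\xi+w_k)\ge\mathcal D^R$ and $g_k\le p^{-1}+\sum_\lambda2\lambda1\{g_k>\lambda\}$. Hence, for each $k$, some $\lambda$ satisfies

$$P\{g_k(\xi+w_k)>\lambda\}\ge u:=\mathcal D^R/(C\lambda\log p).$$

One value of $\lambda$ serves a set $K$ with $\sum_K\epsilon_k\ge s/(C\log p)$. For this value $su/\sqrt{N_0}\ge p^{\eta-o(1)}$, and Lemma 2 applies.

Now let $\Sigma$ be unknown. Among matrices of degree at most $d$ with eigenvalues in $[1/C_0,C_0]$, choose $\hat\Omega$ to minimize the largest absolute entry of $\hat\Omega^{-1}-\tilde\Sigma$. With probability tending to 1, all entries of $\hat\Omega^{-1}-\Sigma$ are $O(\sqrt{\log p/n})$. The identity $\hat\Omega-\Omega=\hat\Omega(\Sigma-\hat\Omega^{-1})\Omega$ and sparsity then give

$$\|\hat\Omega-\Omega\|\le C(d+1)^2\sqrt{\log p/n}\le p^{-\theta_0/3}.$$

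Build the screens and the $w_k$ from $\hat\Omega$. By (A.1), $\mathcal D^R$ changes by a factor $p^{o(1)}$, and still $|w_k-t_kq_k|=o(a)$. Now $G_k=E_k\hat\Omega^{1/2}\Sigma^{1/2}=E_k+O(p^{-\theta_0/3})$.

For $|w|\le a$, the laws of $G_k(\xi+w)$ and $E_k(\xi+w)$ both put all but $p^{-4}$ of their mass on the ball of squared radius $C(\chi+\log p)$ about $E_kw$. On that ball their density ratio is $1+o(1)$. So the bounds on $N_0$ and $u$ persist up to constant factors, and Lemma 2 applies again. ∎

### A.4. Proof of Theorem 3

*Part* (a). Let $\gamma_p\to0$ slowly. For each $k$, take a maximal $\gamma_p$-separated subset of the set $\mathcal Q_k^R$ computed from $\hat\Omega$. By (A.1) and (C4), with probability tending to 1 it has at most $\mathcal N_k(\gamma_p/4)=p^{o(1)}$ elements. By Lemma 4(i), every point of $\mathcal Q_k$ is within $o(1)$ of it.

For each selected $\hat q$, use the vector $h=\hat\Omega^{1/2}\hat q$. Then $|\Sigma^{1/2}h-\hat q|\to0$ uniformly, and $\|\sum hh^T\|\le p^{o(1)}$ by Lemma 4(ii). Lemma 3 applies with $e_*=1$. The Oracle bound gives the converse.

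For the bandable class, threshold $\tilde\Sigma$ at $1/\log\log p$, in the manner of Bickel and Levina (2008). Call the result $\hat\Sigma$. The entries of $\tilde\Sigma-\Sigma$ are uniformly $o_P(1/\sqrt{\log p})$. So, with probability tending to 1, $\hat\Sigma$ has degree $O(\log\log p)$, and the largest absolute row sum of $\hat\Sigma-\Sigma$ is $o(1)$. Then

$$\hat\Omega=C_0^{-1}\sum_{0\le i\le\log\log p}(I-\hat\Sigma/C_0)^i$$

satisfies (C4) and has degree $p^{o(1)}$.

Applied to $\Sigma$ itself with a fixed threshold and a fixed number of terms, the same construction approximates $\Omega$ to any fixed accuracy by a matrix of bounded degree. By (A.1) and Lemma 4(i) with fixed $R$, $\mathcal N_k(\gamma)$ is bounded for each $\gamma$.

*Part* (b). We first record a general criterion. From now on, let $\alpha=2$ if $\beta\le3/4$, and $\alpha=\varrho(\beta)^{-1/2}$ otherwise. Then $1<\alpha\le2$ and

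$$1-\alpha\beta+\alpha(\alpha-1)\varrho(\beta)=0. \tag{A.2}$$

For each $k$ in a set $K$ of size $p^{1-o(1)}$, let $Z_k$ be an average of the $\ell_q(\xi)$ over $q\in\mathcal Q_k$. The conjugate exponent of $\alpha$ is at least 2, and $0\le g_k\le1$. Hölder's inequality therefore gives

$$\mathcal D_r(\Sigma)\le|K|^{-1}\Big(\sum_{k\in K}EZ_k^\alpha\Big)^{1/\alpha}.$$

By (A.2) and Theorem 2(a), the problem is undetectable if

$$\max_{k\in K}EZ_k^\alpha\le p^{\alpha(\alpha-1)x+o(1)}\qquad\text{for some }x<\varrho(\beta). \tag{A.3}$$

Let $r\ge\varrho(\beta)$ and $0<c'\le(\alpha-1)\gamma^2\varrho(\beta)$. Let $Z$ be the uniform average of $\ell_q$ over $M=\lceil p^{c'}\rceil$ unit vectors at mutual distance at least $\gamma$. A change of measure and subadditivity of $x^{\alpha-1}$ give

$$\begin{aligned}EZ^\alpha&=M^{-1}\sum_qE\,Z(\xi+aq)^{\alpha-1}\le M^{-\alpha}\sum_{q,q'}e^{(\alpha-1)a^2q^Tq'}E\ell_{q'}(\xi)^{\alpha-1}\\&\le M^{1-\alpha}p^{\alpha(\alpha-1)r}\{1+Mp^{-(\alpha-1)\gamma^2r}\}\le3p^{(\alpha-1)(\alpha r-c')}.\end{aligned} \tag{A.4}$$

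If also $c'\le c$, such vectors exist in $\mathcal Q_k$ whenever $\mathcal N_k(\gamma)\ge p^c$. Thus (A.3) holds for $\varrho(\beta)\le r<\varrho(\beta)+c'/\alpha$. The Oracle bound covers smaller $r$. ∎

### A.5. Proof of Theorem 4

*Upper bounds.* In the first two cases $d\log p/n\to0$. By the usual Wishart bound and a union bound, with probability tending to 1 every principal submatrix of $\tilde\Sigma-\Sigma$ of size at most $d$ has norm at most $\delta=C\sqrt{d\log p/n}$. Choose $\hat\Sigma\in\mathcal M(d,v)$ to minimize the largest such norm for $\tilde\Sigma-\hat\Sigma$, and put $\mathcal E=\hat\Sigma-\Sigma$.

Let $\Pi$ and $\hat\Pi$ delete the entries outside the diagonal blocks of $\Sigma$ and of $\hat\Sigma$, respectively. Both are contractions in operator norm, and

$$\mathcal E=\Pi\mathcal E+\hat\Pi\mathcal E-\Pi\hat\Pi\mathcal E.$$

Hence $\|\mathcal E\|\le6\delta$, so (C4) holds with an estimator of degree less than $d$. The first case now follows from Theorem 3(a), since $|\mathcal Q_k|\le2^{d-1}$. The upper bound in the second case is Theorem 1.

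In the third case use $h_k=e_k/\sqrt{\tilde\sigma_{kk}}$. By (3.1), Lemma 3 applies with $e_*=1/v$.

*Lower bound in the second case.* Let $D=\min(d-1,\lceil\log^2p\rceil)$ and $b^2=v-1$. Each module has $D$ independent standard normal *leaves* $X_1,\dots,X_D$ and one *center*

$$X_0=v^{-1/2}\Big(\varepsilon_0+bD^{-1/2}\sum_{j=1}^DX_j\Big),$$

where $\varepsilon_0$ is an independent standard normal variable. Leftover variables are independent standard normal.

The center has inflation factor $v$, and each leaf has $1+b^2/D\le v$. The eigenvalues are $1$ and $1\pm\sqrt{1-1/v}$, which lie in $[1/(2v),2]$. So $\Sigma\in\mathcal M(d,v)$, $\Omega$ has degree $D$, and there are $p^{1-o(1)}$ centers.

Let $\iota_0,\iota_1,\dots,\iota_D$ be the orthonormal directions in the whitened space that correspond to $\varepsilon_0,X_1,\dots,X_D$. Suppose a set $F$ of $xD$ leaves follows the center and the others precede it. The direction of the center is then $\bar q+w_F$, where

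$$\bar q=\frac{\iota_0+bxD^{-1/2}\sum_{j\ge1}\iota_j}{\sqrt{1+b^2x}},\qquad w_F=\frac{bD^{-1/2}\sum_{j\ge1}(1\{j\in F\}-x)\iota_j}{\sqrt{1+b^2x}}.$$

These two vectors are orthogonal. Take $xD$ to be the integer nearest $D/(1+\sqrt v)$. Then

$$|\bar q|^2=\frac{1+b^2x^2}{1+b^2x}\longrightarrow\frac2{1+\sqrt v}.$$

Choose $F$ uniformly. The averaged likelihood ratio is $Z=\ell_{\bar q}Z'$ with $Z'=E_F\ell_{w_F}$, and the two factors are independent.

We bound $Z'$ by the overlap of two independent sets, as is usual in combinatorial testing (Addario-Berry et al. (2010)). Hoeffding's (1963) inequality for sampling without replacement gives

$$EZ'^2=E\exp\Big\{\frac{a^2b^2(|F\cap F'|-x^2D)}{D(1+b^2x)}\Big\}\le\exp\Big(\frac{a^4b^4}{8D}\Big)=p^{o(1)},$$

because $D/\log p\to\infty$. Therefore $EZ^\alpha\le p^{\alpha(\alpha-1)r|\bar q|^2+o(1)}$. Criterion (A.3) holds whenever $2r/(1+\sqrt v)<\varrho(\beta)$.

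*Lower bound in the third case.* Choose $v'\in(1,v)$ with $r<v'\varrho(\beta)$, and put $b^2=v'-1$. Each module now has $D=\lfloor d/2\rfloor$ leaves and $\lceil D/\log p\rceil$ centers, with

$$X_{\rm centers}=v'^{-1/2}(\varepsilon+b\,\Gamma X_{\rm leaves}).$$

Give $\Gamma$ independent $N(0,1/D)$ entries, independently across modules, under both hypotheses.

Standard Gaussian matrix bounds show that $\|\Gamma\Gamma^T-I\|$ and the largest column norm of $\Gamma$ tend to 0 in probability, uniformly over the modules. The inflation factors thus tend to $v'$ for centers and to 1 for leaves. The eigenvalues are within $o(1)$ of $[1/(2v'),2]$. So $\Sigma\in\mathcal M(d,v)$ with prior probability tending to 1.

Put the leaves first, take $t_k=a$, and spread the $\epsilon_k$ equally over the $p^{1-o(1)}$ centers. Their common value is $\epsilon=p^{-\beta+o(1)}$. An intervention then moves only its own center.

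Take the grand mean to be zero. Let $\mathbf X$ be the $(n_1+n_2)\times D$ data matrix of the leaves of a module, whose law is the same under both hypotheses. Condition on the leaves and integrate out $\Gamma$. The data columns of the centers, multiplied by $\sqrt{v'}$, are then independent with laws

$$N(aB_k\mathbf c,\ I+b^2\mathbf X\mathbf X^T/D),$$

where $\mathbf c$ is the unit contrast vector between the samples.

Since $D/n\to\infty$, this covariance is $v'I+o_P(1)$ in operator norm, uniformly over the modules. The conditional likelihood ratio is therefore $\prod_k(1-\epsilon+\epsilon Z_k)$, where $Z_k$ is the likelihood ratio of a standard normal shift of squared length $(1+o(1))a^2/v'$. By (A.2),

$$\sum_kE\psi(\epsilon Z_k)\le\epsilon^\alpha\sum_kEZ_k^\alpha\le p^{\alpha(\alpha-1)\{r/v'-\varrho(\beta)\}+o(1)}\to0.$$

Lemma 1(iii) completes the proof. ∎

### A.6. Proof of Proposition 1

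Let $D\asymp\log^2p$ be a power of two. A module is a chain of layers with $D$ variables each. Its total size is $m_0=p^{c+o(1)}$, where $c>0$ is chosen below. Leftover variables are independent standard normal.

Within a module set $\Omega=I+tA$. The symmetric matrix $A$ joins consecutive layers by a Hadamard matrix divided by $\sqrt D$, and is zero elsewhere. Thus $\|A\|\le2$. The constant $t>0$ is small.

Give each variable in layer $l$ the time $l$ or $l+2$, independently and with equal probability. Order the variables by time, breaking ties in a fixed way.

Let $k$ lie in an interior layer $l$. If its time is $l$, the variables of layer $l-1$ follow it independently with probability $1/2$. If its time is $l+2$, the same is true of layer $l+1$. So, for two independent orders, the sets of neighbors following $k$ differ in at least $D/4$ places, except with probability $e^{-D/8}$.

In (A.1) we have $x=e_k-tA_{FF}e_k+O(t^2)$ and $x_k=1+O(t^2)$. Outside the exceptional event, the two directions of $k$ are therefore at distance at least $t/2-O(t^2)\ge\gamma:=t/4$.

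Let $Z_k$ be the average of $\ell_{q_k}$ over the order, and let $r\ge\varrho(\beta)$. Apply Jensen's inequality to $M=\lceil p^{c'}\rceil$ independent orders, with $c'$ as in (A.4). Since $M^2e^{-D/8}$ is smaller than any power of $p$, we obtain

$$EZ_k^\alpha\le4p^{(\alpha-1)(\alpha r-c')}$$

for interior $k$. For the $2D$ variables in the end layers, $EZ_k^\alpha\le p^{\alpha(\alpha-1)r}$.

Choose $c<\min(c',2\beta-1)$. With probability tending to 1, no module has two targets and no leftover variable is a target. We may thus remove the targets in these situations, at a cost $o(1)$ in total variation. The likelihood ratio then has the form in Lemma 1(iii), with one variable $Y\le p^{-\beta}\sum_kZ_k$ for each module. By Minkowski's inequality and (A.2),

$$\sum_{\rm modules}EY^\alpha\le p^{\alpha(\alpha-1)\{r-\varrho(\beta)\}+o(1)}\{p^{-(\alpha-1)(c'-c)}+p^{-c}\}.$$

This tends to 0 when $r-\varrho(\beta)$ is positive and small enough. Since $\psi(y)\le y^\alpha$, the result follows. ∎

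### A.7. Proof of Theorem 5

Compute the contrast with coefficients $u_i\sqrt{n_i}$ from each of the three parts of the data, and rescale it to have covariance $\Sigma$. This gives the model of Section 3 with $t_k=a\,\mathbf u^T\mathbf u_k$.

For some $\mathbf u$ in the net, the variables with $|\mathbf u_k-\mathbf u|=o(1)$ have total probability $\sum\epsilon_k\ge s/\log p$. Lemma 2 allows $K$ to be restricted to these variables, with $w_k$ defined as if $t_k=a$. All the upper bounds follow.

For the lower bounds take $\mathbf u_k=\pm\mathbf u$ for one fixed $\mathbf u$, and $\mu=0$. When $\Sigma$ is known, the contrast along $\mathbf u$ is sufficient and has the law of $z$. In the third case of Theorem 4, only the unit vector $\mathbf c$ changes. ∎
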